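# On the sensitivity of the regularized Jacobi algorithm: Weierstrass functions as limit maps

Claude

*Autonomous unpublished manuscript*

***Abstract*—The regularized Jacobi algorithm minimizes the sum of a convex function with $L$-Lipschitz gradient and a convex function that is separable across $m$ agents. Banjac, Margellos and Goulart proved that, for a large enough regularization weight, its iterates converge if the objective is coercive and grows at least like $\gamma\operatorname{dist}^p$ near its minimizers. We determine how badly the limit can depend on the initial point under these assumptions, for every $m\ge2$ and every weight that they allow. For $p=2$ and small $\gamma/L$, the limit can be a nowhere differentiable Weierstrass function along a smooth curve of initial points. The best Hölder exponent that can be guaranteed is then $\gamma/(\sqrt mL)$ up to absolute constant factors, however large the weight. For $p>2$ the worst-case modulus of continuity is of order $(\log\frac1\delta)^{-1/(p-2)}$, and we also find its order for $p<2$. The main examples come from embedding smooth flows in the iteration. They necessarily lack a Lipschitz Hessian.**

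***Index Terms*—Decentralized optimization, Jacobi algorithm, algorithmic stability, lower bounds.**

## I. Introduction

In this paper we study which solution a decentralized optimization method returns when there are many. Multi-agent problems often have a continuum of minimizers, for instance when the cost depends only on an aggregate of the agents' decisions. The minimizer selected by a convergent method is then a function of the initial point, which we call the *limit map*. Its modulus of continuity measures how far a small perturbation can change the outcome.

If a method iterates a nonexpansive operator, then its limit map is Lipschitz continuous. This covers the proximal point and proximal gradient methods [5]. In the regularized Jacobi algorithm of Cohen [2], all agents instead minimize a regularized objective exactly and in parallel. Deori, Margellos and Prandini [3] showed that the resulting operator is nonexpansive in a suitable norm when the coupling function is quadratic and the weight is large enough.

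For general convex coupling, Banjac, Margellos and Goulart [1] observed that nonexpansiveness may fail. They nevertheless proved convergence of the iterates under a growth condition of order $p$, and linear convergence when $p=2$, using the framework of [4]. These results suggest that the algorithm might share the other properties of nonexpansive iterations, at least for large weights.

We show that it does not, and we quantify the failure. Under the assumptions of [1], with $m\ge2$ agents, the limits of two runs that start at distance $\delta$ can differ by the following amounts and by no more.

| Growth order | Worst-case order as $\delta\to0$ |
|---|---|
| $p=1$ | $\delta$ |
| $1<p<2$ | $\delta(\log\frac1\delta)^{\sigma}$, with $\sigma>0$ explicit |
| $p=2$, $\gamma/L$ small | $\delta^{\alpha}$, with $\alpha=\Theta\big(\gamma/(\sqrt mL)\big)$ |
| $p>2$ | $(\log\frac1\delta)^{-1/(p-2)}$ |

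For $p\ge2$ our examples are irregular at every point of a curve of initial conditions. The mechanism is that the $m$ agents evaluate the gradient at $m$ different points. While one slow variable keeps these points apart, a single convex function can make the remaining variables follow a prescribed chaotic flow.

The closest lower bounds concern other methods over a finite horizon. Attia and Koren [6] proved exponential sensitivity to initialization for Nesterov's method, and Vansover-Hager et al. [7] did so for mirror descent. Bolte and Pauwels [8] showed that unregularized Gauss–Seidel iterates need not converge on smooth convex functions. On the positive side, Falconer [9] proved differentiability of the limit map for sufficiently smooth iterations with an attracting manifold of fixed points. We know of no earlier bounds for the limit map of the regularized Jacobi algorithm under the assumptions of [1].

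We borrow two ideas. The first is smooth convex interpolation [12], [13]. The second is that discounted sums along a hyperbolic map of the torus are functions of Weierstrass type, as in Kaplan, Mallet-Paret and Yorke [10].

Section II recalls the algorithm and states the lower bounds, which are proved in Section III. Section IV gives the matching upper bounds, and Section V concludes. The Appendix treats objectives with a Lipschitz Hessian.

### Notation

Norms are Euclidean. We write $x=(x^1,\dots,x^m)$, and $(z^i,x^{-i})$ is $x$ with its $i$-th block replaced by $z^i$. The $i$-th block of $\nabla f$ is $\nabla_if$. In $\mathbb R^m$, the unit vectors are $e_i$, the vector of ones is $\mathbf 1$, and $P:=I-\frac1m\mathbf 1\mathbf 1^T$. We set $\bar m:=m-1$. A map $S$ is *Hölder of order $\beta$ at $x$* if $\|S(y)-S(x)\|=O(\|y-x\|^\beta)$ as $y\to x$.

## II. Problem description and main result

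### A. Regularized Jacobi algorithm and its limit map

For $m\ge2$, consider the problem

$$\min_x\; h(x):=f(x)+g(x),\qquad g(x):=\sum_{i=1}^mg_i(x^i),\tag{$\mathcal P$}$$

with optimal value $h^\star$. The regularized Jacobi algorithm with weight $c$ is $x_{k+1}=T(x_k)$, where

$$T(x)^i:=\operatorname*{argmin}_{z^i}\big\{f(z^i,x^{-i})+g_i(z^i)+c\|z^i-x^i\|^2\big\}.$$

Equivalently, $z=T(x)$ is characterized by

$$-\nabla_if(z^i,x^{-i})-2c(z^i-x^i)\in\partial g_i(z^i),\qquad i=1,\dots,m.\tag{1}$$

We adopt the hypotheses of [1].

*Assumption 1:*

a) The function $f$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz on $\operatorname{dom}g$.

b) Each $g_i$ is proper, convex and lower semicontinuous, and $h$ is coercive.

c) There are $\gamma,r>0$ and $p\ge1$ such that $h(x)-h^\star\ge\gamma\operatorname{dist}(x,\operatorname{argmin}h)^p$ on $X:=\{x\mid h(x)<h^\star+r\}$.

Throughout, the weight satisfies the condition of [1],

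$$c>\frac{m-1}{2m-1}\sqrt{m-1}\,L,\qquad\text{and hence}\qquad c>\frac{\sqrt{\bar m}\,L}{3}.\tag{2}$$

By [1, Thm. 1], the limit map $S(x):=\lim_kT^k(x)$ is well defined and takes values in $\operatorname{argmin}h$. Its modulus of continuity is

$$\omega(\delta):=\sup\{\|S(x)-S(y)\| \mid x,y\in X,\ \|x-y\|\le\delta\}.$$

### B. Statement of the main result

Let $\Lambda$ be the positive solution of

$$(4c+L)\Lambda=4c+L\sqrt{\Lambda^2+m-1}.\tag{3}$$

The left side minus the right side increases strictly to $+\infty$ and is negative at $1$. Thus $\Lambda$ is unique and $\Lambda>1$. For $1<p<2$ put $q:=1/(p-1)$ and $\sigma:=\log\Lambda/\log q$. Finally, let $\lambda:=(3+\sqrt5)/2$.

*Theorem 1:* There is an absolute constant $C_\star$ such that the following holds for all $m\ge2$, $L>0$ and $c$ satisfying (2).

a) For every $0<\gamma\le L/C_\star$ there is a problem satisfying Assumption 1 with $p=2$ and this $\gamma$, a smooth Lipschitz curve $\Gamma:\mathbb R\to X$, and a vector $w\ne0$, such that

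$$S(\Gamma(\xi))=w\sum_{j=0}^\infty\lambda^{-\alpha j}\cos(\lambda^j\xi),\qquad 0<\alpha\le\frac{C_\star\gamma}{\sqrt m\,L}<1.$$

At no point of the curve is $S$ Hölder of an order greater than $\alpha$.

b) For every $p>2$ there is a problem satisfying Assumption 1 with this $p$, and a constant $C$, such that $\omega(\delta)\ge C^{-1}(\log\frac1\delta)^{-1/(p-2)}$ for all small $\delta$. Moreover, $X$ contains a smooth curve at no point of which $S$ is Hölder of any positive order.

c) For every $1<p\le2$ there is a problem satisfying Assumption 1 with this $p$ on which, for every $k$, the Lipschitz constant of $T^k$ on $X$ is at least $\Lambda^k$. If $p<2$, then also $\omega(\delta)\ge C^{-1}\delta(\log\frac1\delta)^\sigma$ for some $C$ and all small $\delta$.

The blocks have dimension ten in a) and b), and dimension two in c). In a) one can take $f$ to be a strongly convex function of a linear image of $x$, and each $g_i$ to be the indicator of a polyhedron. The example therefore also belongs to the structured class of [1, Assumption 2].

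Theorem 1 rules out recovering nonexpansiveness by a change of metric. Suppose that $T$ is nonexpansive on $X$ for a metric bounded above and below by positive multiples of positive powers of $\|x-y\|$. Then $S$ is Hölder continuous, so no such metric exists for the problem in b).

## III. Proof of the main result

All the examples are built with the following extension theorem.

*Lemma 1 ([12, Thm. 1.3]):* Let $M>0$. Suppose that every ordered pair in a family of triples $(Y,F,G)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$, of any cardinality, satisfies

$$\mathcal D:=F'-F-\langle G,Y'-Y\rangle\ge\frac1{2M}\|G'-G\|^2.$$

Then some convex function on $\mathbb R^n$ with $M$-Lipschitz gradient has value $F$ and gradient $G$ at each $Y$. Conversely, the values and gradients of any such function satisfy these inequalities.

The inequalities force triples with the same $Y$ to coincide, so consistency needs no separate check.

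### A. Embedding a flow in the iteration

Call a vector field $V:\mathbb R^N\to\mathbb R^N$ *$C_0$-regular* if $V(0)=0$, $V$ is smooth away from $0$, and $\|D^jV(s)\|\le C_0\|s\|^{1-j}$ for $s\neq0$ and $j=0,1,2$.

Each agent holds a block $x^i=(t^i,s^i,u^i)\in\mathbb R\times\mathbb R^N\times\mathbb R$. The variable $t$ will decrease slowly, $s$ will follow the flow of $V$, and $u$ will accumulate the first coordinate of $s$, denoted by $\hat s$. We regroup $x$ as $(\mathbf t,\mathbf s,\mathbf u)$ and define

$$Ex:=(P\mathbf t,\mathbf s,P\mathbf u),\qquad \ell:=L/32.$$

Note that $E$ is an orthogonal projection.

*Proposition 1:* For every $C_0$ there is $A\ge256$, depending only on $C_0$, with the following property. Let $V$ be $C_0$-regular, let $0<\eta\le\min\{1,\sqrt{\bar m}L/(Ac)\}$, and let $\Phi$ be the time-$\eta$ flow map of $V$. Then there is a function $v$ such that:

1) $v$ is $L/A$-strongly convex, $\nabla v$ is $L/2$-Lipschitz, $v(0)=0$ and $\nabla v(0)=0$;

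2) if $d\ge A\sqrt m\|s\|$, $y^i=(t-d,\Phi(s),u+\eta\hat s)$, and $y^j=(t,s,u)$ for all $j\ne i$, then $f(x):=v(Ex)$ satisfies

$$\nabla_if(y)=-\Big(\tfrac{\bar m}{m}\ell d,\ \ 2c(\Phi(s)-s),\ \ 2c\eta\hat s\Big).\tag{4}$$

*Proof:* In this proof $C$ denotes constants depending only on $C_0$. Put $\mu:=L/A$ and $\vartheta:=c\eta\le\sqrt{\bar m}L/A$.

*Step 1: Flow estimates.* Up to time one, the flow changes $\|s\|$ by a factor between $e^{-C_0}$ and $e^{C_0}$. Grönwall's inequality, applied to the first and second variational equations, therefore gives

$$\|D^j(\Phi-\mathrm{id})(s)\|\le C\eta\|s\|^{1-j},\qquad s\ne0,\ j=0,1,2.\tag{5}$$

Define $b(s):=-2c(\Phi(s)-s)$ and $\tilde b(s):=D\Phi(s)^Tb(s)$, with $\tilde b(0):=0$. By (5) and the product rule, both maps are $C\vartheta$-Lipschitz and vanish at $0$. Moreover,

$$\big|\langle b(s),\Phi(s')-\Phi(s)\rangle-\langle\tilde b(s),s'-s\rangle\big|\le C\vartheta\|s'-s\|^2.\tag{6}$$

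Indeed, for $s\neq0$ the left side is at most $C\vartheta\|s\|$ times the norm of the first-order Taylor remainder of $\Phi$ at $s$. If $\|s'-s\|\le\|s\|/2$, that norm is at most $C\|s'-s\|^2/\|s\|$. Otherwise it is at most $C\|s'-s\|$, and $\|s\|<2\|s'-s\|$.

*Step 2: Interpolation data.* Let $\pi_i:=Pe_i$, so that $\|\pi_i\|^2=\bar m/m$ and $\langle\pi_i,\pi_j\rangle=-1/m$ for $i\ne j$. For every $(i,d,s)$ with $d\ge A\sqrt m\|s\|$, set

$$\begin{aligned}
Y&:=\big(-d\pi_i,\ \ e_i\otimes\Phi(s)+(\mathbf 1-e_i)\otimes s,\ \ \eta\hat s\,\pi_i\big),\\
F&:=\tfrac\ell2\|d\pi_i\|^2+\tfrac{\bar m\ell}2\|s\|^2-c\eta^2\hat s^2,\\
G&:=\big(-\ell d\pi_i,\ \ e_i\otimes b(s)+(\mathbf 1-e_i)\otimes(\ell s-\tfrac1{\bar m}\tilde b(s)),\ \ -\tfrac{2cm}{\bar m}\eta\hat s\,\pi_i\big).
\end{aligned}$$

We claim that, if $A$ is large, any two of these triples satisfy

$$\Sigma:=\mathcal D-\frac4L\|G'-G\|^2-\mu\|Y'-Y\|^2\ge0.\tag{7}$$

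Write $\Sigma=\Sigma_1+\Sigma_2$, where $\Sigma_1$ collects the $\mathbf t$-components and the first term of $F$. For indices $(i,d,s)$ and $(j,d',s')$, using $\mu\le L/256$,

$$\Sigma_1=\Big(\frac\ell2-\frac{4\ell^2}L-\mu\Big)\|d'\pi_j-d\pi_i\|^2\ge\frac L{128}\|d'\pi_j-d\pi_i\|^2.$$

*Step 3: The case $i=j$.* The $(\mathbf s,\mathbf u)$-part of $\mathcal D$ equals

$$\frac{\bar m\ell}2\|s'-s\|^2-\langle b(s),\Phi(s')-\Phi(s)\rangle+\langle\tilde b(s),s'-s\rangle-c\eta^2(\hat s'-\hat s)^2.$$

By (6), this is at least $(\bar mL/64-C\vartheta)\|s'-s\|^2$. The corresponding parts of $\|G'-G\|^2$ and $\|Y'-Y\|^2$ are at most $(2\bar m\ell^2+C\vartheta^2)\|s'-s\|^2$ and $C\bar m\|s'-s\|^2$, respectively. Hence

$$\Sigma_2\ge\Big(\frac{\bar mL}{128}-C\vartheta-\frac{C\vartheta^2}L-C\bar m\mu\Big)\|s'-s\|^2\ge\bar mL\Big(\frac1{128}-\frac CA\Big)\|s'-s\|^2,$$

which is nonnegative for large $A$.

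*Step 4: The case $i\ne j$.* The $(\mathbf s,\mathbf u)$-parts of $\|Y\|$, $|F|$ and $\|G\|$ are at most $C\sqrt m\|s\|$, $CmL\|s\|^2$ and $C\sqrt mL\|s\|$, respectively. Therefore

$$\Sigma_2\ge-CmL(\|s\|^2+\|s'\|^2)\ge-\frac{CL}{A^2}(d^2+d'^2).$$

Since $d,d'\ge0$, we have $\|d'\pi_j-d\pi_i\|^2\ge(d^2+d'^2)/2$. Thus (7) again holds for large $A$.

*Step 5: Extension.* As $\mu\le L/8$, inequality (7) implies

$$\mathcal D-\frac\mu2\|Y'-Y\|^2\ge\frac2L\|G'-G-\mu(Y'-Y)\|^2.$$

Lemma 1 therefore applies with $M=L/4$ to the triples $(Y,F-\frac\mu2\|Y\|^2,G-\mu Y)$. Let $v$ be the resulting function plus $\frac\mu2\|\cdot\|^2$. The index $(i,0,0)$ gives $v(0)=0$ and $\nabla v(0)=0$, so 1) holds. For $y$ as in 2) we have $Ey=Y$ and $\nabla f(y)=EG=G$, whose $i$-th block is (4). ∎

### B. Growth of order $p\ge2$

*The vector field.* Let $\mathbb T^2:=\mathbb R^2/2\pi\mathbb Z^2$ and $B:=\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$. The vector $\theta_\xi:=\xi(1,\lambda-2)$ satisfies $B\theta_\xi=\lambda\theta_\xi$. Let $\mathcal M$ be the compact three-dimensional manifold obtained from $\mathbb T^2\times\mathbb R$ by identifying $(\theta,\tau+1)$ with $(B\theta,\tau)$. It carries the flow that increases $\tau$ at unit speed.

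Fix a smooth function $\chi$ with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[\frac14,\frac34]$. The formula $\phi(\theta,\tau):=\chi(\tau)\cos\theta_1$, for $0\le\tau\le1$, defines a smooth function on $\mathcal M$. By Whitney's theorem there is a smooth embedding $J_0:\mathcal M\to\mathbb R^6$, which we scale so that $\|J_0\|\le\frac12$. Then

$$J:=\Big(\tfrac12\phi,\ J_0,\ \big(1-\tfrac14\phi^2-\|J_0\|^2\big)^{1/2}\Big)$$

embeds $\mathcal M$ in the unit sphere of $\mathbb R^8$. Extend the generator of the flow on $J(\mathcal M)$ to a smooth tangent field $V_0$ on the sphere. All these choices are independent of the problem parameters. Set $V(0):=0$ and

$$V(s):=\|s\|V_0(s/\|s\|)-\nu(\|s\|)\,s.$$

Under this field, $s/\|s\|$ follows $V_0$, while $\varrho=\|s\|$ obeys $\dot\varrho=-\nu(\varrho)\varrho$.

We will take $\nu$ to be either a constant in $(0,1]$, or $\nu(\varrho)=\varrho^\beta/(\varrho_0^\beta+\varrho^\beta)$ with $0<\beta<1$ and $\varrho_0>0$. In both cases $\nu$ and its first two derivatives with respect to $\log\varrho$ are bounded by one. Hence $V$ is $C_0$-regular with an absolute $C_0$, and the constant $A$ of Proposition 1 is absolute. By (2), the integer $K:=\lceil Ac/(\sqrt{\bar m}L)\rceil$ satisfies

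$$2\le K\le\frac{3Ac}{\sqrt mL}.\tag{8}$$

*The problem.* Take $f$ from Proposition 1 with $\eta=1/K$. For a constant $\gamma_0>0$, let $g_i(x^i):=\gamma_0|t^i|^p$ if $|u^i|\le1$, and $g_i(x^i):=+\infty$ otherwise. On $\operatorname{dom}g$,

$$h(x)\ge\gamma_0\sum_i|t^i|^p+\frac L{2A}\big(\|\mathbf s\|^2+\|P\mathbf u\|^2\big).\tag{9}$$

Thus $h$ is coercive, $h^\star=0$, and the minimizers are the points $(0,0,u\mathbf 1)$ with $|u|\le1$. The squared distance from $x\in\operatorname{dom}g$ to this set is $\|\mathbf t\|^2+\|\mathbf s\|^2+\|P\mathbf u\|^2$.

If $p=2$ and $\gamma_0\le L/(2A)$, then Assumption 1c holds with $\gamma=\gamma_0$ for every $r$. If $p>2$, it holds for every $r$ with some $\gamma>0$, since squares dominate $p$-th powers on bounded sets.

Let $\Gamma(\xi)$ be the point all of whose blocks equal $(1,\varrho_0J(\theta_\xi,0),0)$, where $\varrho_0>0$ is chosen below. This curve is smooth, Lipschitz and bounded. We take $r$ large enough that it lies in $X$.

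*The iterates.* Put $c':=2c+\bar m\ell/m$. Define $t_k\downarrow0$ and $d_k:=t_k-t_{k+1}$ by

$$t_0=1,\qquad \gamma_0p\,t_{k+1}^{p-1}=c'd_k.\tag{10}$$

Let $s_k:=\Phi^k(\varrho_0J(\theta_\xi,0))$ and $u_k:=\eta\sum_{l<k}\hat s_l$. The norms $\|s_k\|$ decrease and do not depend on $\xi$. We will arrange that

$$d_k\ge A\sqrt m\|s_k\|\quad\text{for all }k.\tag{11}$$

Then $|u_k|\le\sum_ld_l=1$. Substituting (4) and (10) into (1) shows, by induction, that every block of $T^k(\Gamma(\xi))$ equals $(t_k,s_k,u_k)$.

For $k=jK+l$ with $0\le l<K$, the direction of $s_k$ is $J(\lambda^j\theta_\xi,l/K)$. Hence $\hat s_k=\frac12\|s_k\|\chi(l/K)\cos(\lambda^j\xi)$, and

$$S(\Gamma(\xi))=(0,0,W(\xi)\mathbf 1),\qquad W(\xi):=\sum_{j\ge0}a_j\cos(\lambda^j\xi).\tag{12}$$

The coefficients are summable by (11), and they satisfy

$$a_j:=\frac1{2K}\sum_{l=0}^{K-1}\chi(l/K)\|s_{jK+l}\|\ge\frac16\|s_{(j+1)K}\|,\tag{13}$$

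because at least a third of the points $l/K$ lie in $[\frac14,\frac34]$.

We need two classical properties of such series; see [11], [15].

*Lemma 2:* Let $W$ be as in (12), with summable $a_j\ge0$. If $W$ is Hölder of order $\beta>0$ at some point, then $a_j=O(\lambda^{-\beta j})$. Furthermore, for every $\zeta>0$,

$$\max_{0\le\xi\le\zeta}\big(W(0)-W(\xi)\big)\ge\frac12\sum_{j:\ \lambda^j\zeta\ge2}a_j.\tag{14}$$

*Proof:* Choose a Schwartz function $\psi$ such that $y\mapsto\int e^{\mathrm iyz}\psi(z)\,dz$ is supported in $(1/\lambda,\lambda)$ and equals one at $y=1$. Then

$$\int\big(W(\xi+\lambda^{-j}z)-W(\xi)\big)\psi(z)\,dz=\tfrac12a_je^{\mathrm i\lambda^j\xi}.$$

Since $W$ is bounded, a Hölder estimate at $\xi$ extends to all increments, and the first claim follows. For (14), the mean of $W(0)-W$ over $[0,\zeta]$ is $\sum_ja_j\big(1-\frac{\sin\lambda^j\zeta}{\lambda^j\zeta}\big)$. Each term is nonnegative, and is at least $a_j/2$ when $\lambda^j\zeta\ge2$. ∎

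*Proof of Theorem 1a:* Let $C_\star:=4A$, $p=2$ and $\gamma_0=\gamma$. Then (10) gives $t_k=\rho^k$ with $\rho:=c'/(c'+2\gamma)$, and $\log(1/\rho)\le\gamma/c$. Take

$$\nu:=K\log\frac1\rho,\qquad \varrho_0:=\frac{1-\rho}{A\sqrt m}.$$

By (8), $\nu\le3A\gamma/(\sqrt mL)<1$, so this choice of $\nu$ is allowed. We obtain $\|s_k\|=\varrho_0\rho^k$, and (11) holds with equality.

By (13), $a_j=a_0\lambda^{-\alpha j}$ with $a_0>0$ and $\alpha:=\nu/\log\lambda$. Since $\log\lambda>3/4$, we have $\alpha\le C_\star\gamma/(\sqrt mL)$. If $S$ is Hölder of some order at $\Gamma(\xi)$, then so is $W$ at $\xi$, and Lemma 2 shows that this order is at most $\alpha$.

For the structural claim after the theorem, move the term $\gamma\|\mathbf t\|^2$ from $g$ to $f$. This changes neither $h$ nor $T$. The new $f$ is a strongly convex function of $(\mathbf t,\mathbf s,P\mathbf u)$, and its gradient has Lipschitz constant at most $L/2+2\gamma\le L$. ∎

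*Remark 1:* The oscillation does not become small as $\gamma/L\to0$. From (8), (13) and $1-\rho\ge\nu/(2K)$ we get $\sum_ja_j\ge a_0/\nu\ge L/(100A^2c)$. Now apply (14) with $\zeta=e^{-1/\alpha}$. A relative perturbation of order $\exp(-\sqrt mL/(C_\star\gamma))$ can thus move the limit by an absolute multiple of $L/c$ times the initial distance to the minimizers.

*Proof of Theorem 1b:* Here $C$ denotes constants that may depend on the problem. Let $\gamma_0=1$, $\beta:=(p-2)/(p-1)$ and $\nu(\varrho):=\varrho^\beta/(\varrho_0^\beta+\varrho^\beta)$. By (10),

$$t_{k+1}^{2-p}-t_k^{2-p}\le(p-2)\,t_{k+1}^{1-p}d_k=p(p-2)/c'.$$

Thus $t_k\ge C^{-1}(k+1)^{-1/(p-2)}$, and (10) gives $d_k\ge C^{-1}(k+1)^{-1/\beta}$.

The ratio $\varrho/\varrho_0$ evolves independently of $\varrho_0$, and the time derivative of $(\varrho/\varrho_0)^{-\beta}$ lies in $[\beta/2,\beta]$. Hence $\|s_k\|/\varrho_0$ is bounded above and below by positive multiples of $(k+1)^{-1/\beta}$. In particular, (11) holds once $\varrho_0$ is small enough.

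By (13), $a_j\ge C^{-1}(j+1)^{-1/\beta}$. Lemma 2 therefore excludes Hölder continuity at every point of the curve. Finally, $\sum_{j\ge j_0}a_j\ge C^{-1}j_0^{-1/(p-2)}$ for $j_0\geq1$. Since $\Gamma$ is Lipschitz, (14) with $\zeta=\delta/C$ gives the lower bound on $\omega(\delta)$. ∎

### C. Growth of order $1<p\le2$

*Proof of Theorem 1c:* The blocks are now $x^i=(t^i,u^i)\in\mathbb R^2$. Let $g_i(x^i):=|t^i|^p$ if $|u^i|\le1$, and $g_i(x^i):=+\infty$ otherwise. Define $t_k\downarrow0$ and $d_k:=t_k-t_{k+1}$ by

$$t_0=1,\qquad \tfrac L2t_{k+1}+p\,t_{k+1}^{p-1}=2c\,d_k.\tag{15}$$

The $d_k$ are positive and decreasing. Put $\tau_{k,i}:=t_k\mathbf 1-d_ke_i$. This point is at distance at least $d_k$ from $0$ and from every other $\tau_{l,j}$ with $l\ge k$.

Let $z_i:=\mathbf 1+(\Lambda-1)e_i$ and $R:=\|z_i\|=\sqrt{\Lambda^2+\bar m}$. Let $w_i$ be the unit vector in the direction of $z_i-Re_i$. Since $\|z_i-Re_i\|^2=2R(R-\Lambda)$, we find that $\langle w_i,e_i\rangle<0<\langle w_i,z_i\rangle$ and, by (3),

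$$L\langle w_i,z_i\rangle\langle w_i,e_i\rangle=-\tfrac L2(R-\Lambda)=-2c(\Lambda-1).\tag{16}$$

These signs also give $\langle w_i,\mathbf 1\rangle>0$.

Put $\varepsilon_k:=d_k^2/(24\sqrt m)\le1$. Let $\mathrm{Hub}_\varepsilon$ be the function that vanishes at $0$ and whose derivative is the projection onto $[-\varepsilon,\varepsilon]$. Define

$$\psi_{k,i}(\mathbf u):=L\,\mathrm{Hub}_{\varepsilon_k}(\langle w_i,\mathbf u\rangle).$$

For $(\tau,\psi)$ equal to $(\tau_{k,i},\psi_{k,i})$ or to $(0,0)$, and for all $\mathbf u\in[-1,1]^m$, prescribe

$$Y=(\tau,\mathbf u),\qquad F=\tfrac L4\|\tau\|^2+\psi(\mathbf u),\qquad G=\big(\tfrac L2\tau,\nabla\psi(\mathbf u)\big).$$

We check Lemma 1 with $M=L$. For two triples with the same $\tau$, the inequality holds because $\psi$ is convex with $L$-Lipschitz gradient.

For $\tau\ne\tau'$, let $k$ be the smaller time index, with $\tau=0$ given the index $\infty$. The $\mathbf t$-part of $\mathcal D-\frac1{2L}\|G'-G\|^2$ is $\frac L8\|\tau'-\tau\|^2\ge\frac L8d_k^2$. By convexity and nonnegativity of the functions $\psi$, the $\mathbf u$-part is at least

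$$-\psi(\mathbf u')-2L\varepsilon_k^2\ge-3\sqrt mL\varepsilon_k=-\tfrac L8d_k^2.$$

Lemma 1 now provides $f$. This function is nonnegative and vanishes on $\{0\}\times[-1,1]^m$, which is therefore $\operatorname{argmin}h$. Since $\sum_i|t^i|^p\ge\|\mathbf t\|^p$, Assumption 1 holds with $\gamma=1$ and any $r$. Take $r$ so large that $X$ contains the points $(\mathbf 1,\xi\mathbf 1)$ for $0\le\xi\le1$.

By (1), (15) and symmetry, the iterates from such a point are $(t_k\mathbf 1,\xi_k\mathbf 1)$, where $\xi_0=\xi$ and

$$\xi_{k+1}=\operatorname*{argmin}_{|y|\le1}\big\{\psi_{k,i}(\xi_k\mathbf 1+(y-\xi_k)e_i)+c(y-\xi_k)^2\big\}.$$

The derivative of this objective at $y=\xi_k\ge0$ is nonpositive, so $\xi_{k+1}\ge\xi_k$. If $R\xi_k\le\varepsilon_k$, then (16) gives $\xi_{k+1}=\Lambda\xi_k$. Consequently,

$$R\Lambda^k\xi\le\varepsilon_k\quad\Longrightarrow\quad\lim_{l}\xi_l\ge\xi_k=\Lambda^k\xi.\tag{17}$$

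The run with $\xi=0$ keeps $\mathbf u=0$. Comparing the two runs for small $\xi>0$ proves the claim about $T^k$.

Now let $p<2$. Since $t_{k+1}\le t_{k+1}^{p-1}$, equation (15) gives $t_{k+1}\ge(t_k/C)^q$ and $d_k\ge t_k/C$. Hence $\log(R\Lambda^k/\varepsilon_k)\le C_1q^k$ for some constant $C_1$. Given a small $\delta$, set $\xi=\delta/\sqrt m$ and take the largest $k$ with $C_1q^k\le\log\frac1\delta$. Then (17) yields $\omega(\delta)\ge\Lambda^k\delta\ge C^{-1}\delta(\log\frac1\delta)^\sigma$. ∎

## IV. Sensitivity analysis

We now show that the examples are as bad as possible. The argument balances the growth of a perturbation against the distance that the iterates have left to travel.

*Lemma 3:* Under Assumption 1, $T$ is $\Lambda$-Lipschitz on $\operatorname{dom}g$, and $\log\Lambda\le(\sqrt m-1)L/(4c)$.

*Proof:* After restricting each block to the affine hull of $\operatorname{dom}g_i$, we may assume that $\operatorname{dom}g$ has nonempty interior. The map $\nabla f-\frac L2I$ is then $\frac L2$-Lipschitz on $\operatorname{dom}g$. This form of the Baillon–Haddad theorem follows by mollifying $f$, since the mollified Hessians lie between $0$ and $LI$ in the interior.

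Take $x,x'\in\operatorname{dom}g$, and put $\xi:=x'-x$ and $\zeta:=T(x')-T(x)$. Subtracting the two instances of (1) and using monotonicity of $\partial g_i$ gives

$$\big(2c+\tfrac L2\big)\|\zeta^i\|\le2c\|\xi^i\|+\tfrac L2\|(\zeta^i,\xi^{-i})\|.$$

Taking the Euclidean norm over $i$, we obtain

$$(4c+L)\|\zeta\|\le4c\|\xi\|+L\sqrt{\|\zeta\|^2+\bar m\|\xi\|^2}.$$

Comparison with (3) gives $\|\zeta\|\le\Lambda\|\xi\|$. Finally, $4c(\Lambda-1)=L(\sqrt{\Lambda^2+\bar m}-\Lambda)\le L(\sqrt m-1)$. ∎

Together with Theorem 1c, this shows that the worst-case Lipschitz constant of $T^k$ is exactly $\Lambda^k$.

The next lemma follows the analysis of [1] and [4, Thm. 14], but we need constants that do not involve $m$. A descent estimate of this kind appears in [14]. For a run started in $X$, write

$$H_k:=h(x_k)-h^\star,\qquad D_k:=\operatorname{dist}(x_k,\operatorname{argmin}h),\qquad\Delta_k:=\|x_{k+1}-x_k\|.$$

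*Lemma 4:* Under Assumption 1 and (2),

$$H_k-H_{k+1}\ge\tfrac c2\Delta_k^2,\qquad\gamma D_{k+1}^p\le H_{k+1}\le8c\,\Delta_kD_{k+1},\tag{18}$$

and, for $k\ge1$,

$$\mathcal L_k:=\sum_{l\ge k}\Delta_l\le16p\,(H_k/\gamma)^{1/p}+\sqrt{2H_{k-1}/c}.\tag{19}$$

*Proof:* Let $x=x_k$, $z=x_{k+1}$, $d=z-x$ and $y_i=(z^i,x^{-i})$. By (1) and monotonicity of $\nabla f$,

$$g_i(z^i)-g_i(x^i)\le-2c\|d^i\|^2-\langle\nabla_if(y_i),d^i\rangle\le-2c\|d^i\|^2-\langle\nabla_if(x),d^i\rangle.$$

Sum over $i$ and add $f(z)-f(x)\le\langle\nabla f(x),d\rangle+\frac L2\|d\|^2$. Since $L<3c$, this gives the first inequality in (18). In particular, the run stays in $X$.

Again by (1), $\partial h(z)$ contains the vector with blocks

$$[\nabla_if(z)-\nabla_if(x)]+[\nabla_if(x)-\nabla_if(y_i)]-2cd^i.$$

Its norm is at most $(2L+2c)\Delta_k\le8c\Delta_k$. Convexity and the growth condition give the rest of (18).

Let $\varphi(H):=p(H/\gamma)^{1/p}$. If $l\ge1$ and $H_l>0$, then $\varphi'(H_l)\ge D_l/H_l\ge1/(8c\Delta_{l-1})$. By concavity,

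$$16\big(\varphi(H_l)-\varphi(H_{l+1})\big)\ge\Delta_l^2/\Delta_{l-1}\ge2\Delta_l-\Delta_{l-1}.$$

The inequality between the outer terms also holds if $H_l=0$, because then $\Delta_l=0$. Summing over $l\ge k$ proves (19). ∎

*Theorem 2:* Under Assumption 1 and (2), there is a constant $C$, depending only on $m,c,L,\gamma,p$ and $r$, such that for $0<\delta\le\frac13$,

$$\omega(\delta)\le\begin{cases}C\delta,&p=1,\\ C\delta(\log\frac1\delta)^\sigma,&1<p<2,\\ C\delta^{\gamma/(66\sqrt mL)},&p=2\text{ and }\gamma\le L,\\ C(\log\frac1\delta)^{-1/(p-2)},&p>2.\end{cases}$$

*Proof:* By Lemma 3, for every $k$,

$$\omega(\delta)\le\Lambda^k\delta+2\sup_{x_0\in X}\mathcal L_k.\tag{20}$$

Put $\kappa:=\gamma^{2/p}/(128c)$. Whenever $H_{k+1}>0$, (18) gives

$$H_k-H_{k+1}\ge\kappa H_{k+1}^{2-2/p}.\tag{21}$$

Since $H_0<r$, it follows that $H_k$ and $D_k$ tend to zero uniformly on $X$.

If $p=1$, then (21) shows that every run has reached a minimizer by iteration $k=\lceil r/\kappa\rceil$. Use this $k$ in (20).

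If $1<p<2$, note that $\Delta_k\le(1+\Lambda)D_k$, because $T$ fixes the minimizers. By (18), $D_{k+1}\le(C_2D_k)^q$ with $C_2:=8c(1+\Lambda)/\gamma$. The numbers $\tilde D_k:=C_2^{q/(q-1)}D_k$ thus satisfy $\tilde D_{k+1}\le\tilde D_k^{\,q}$. Choose $k_0$ such that $\tilde D_{k_0}\le1/e$ on $X$. Then $\mathcal L_{k_0+j}\le C\exp(-q^j)$. Use (20) with $k=k_0+\lceil\log\log\frac1\delta/\log q\rceil$.

If $p=2$, then (19) and (21) give $\mathcal L_k\le C\rho^k$ with $\rho:=(1+\kappa)^{-1/2}$. The choice $k=\lceil\log\frac1\delta/\log\frac\Lambda\rho\rceil$ yields $\omega(\delta)\le C\delta^\alpha$ with $\alpha:=\log\frac1\rho/\log\frac\Lambda\rho$. Since $\gamma\le L<3c$, we have $\log\frac1\rho\ge\gamma/(262c)$. By Lemma 3,

$$\alpha\ge\frac{\gamma}{\gamma+66(\sqrt m-1)L}\ge\frac\gamma{66\sqrt mL}.$$

If $p>2$, put $\beta:=1-2/p$. As long as $H_{k+1}>0$, (21) gives

$$H_{k+1}^{-\beta}-H_k^{-\beta}\ge H_{k+1}^{-\beta}\big(1-(1+\kappa H_{k+1}^\beta)^{-\beta}\big).$$

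The right side is bounded away from zero for $0<H_{k+1}\le r$. Hence $H_k\le C(k+1)^{-p/(p-2)}$, and (19) gives $\mathcal L_k\le Ck^{-1/(p-2)}$. Use (20) with $k=\lceil\log\frac1\delta/(2\log\Lambda)\rceil$. ∎

The order for $p=1$ is attained whenever the minimizer is not unique, since $S$ is the identity on $\operatorname{argmin}h$. Theorem 1 matches the other three cases: up to a constant factor for $p\ne2$, and up to an absolute factor in the exponent for $p=2$ and $\gamma\le L/C_\star$.

## V. Conclusion

The convergence theorems of [1] cannot be strengthened to Lipschitz dependence on the initial point for any growth order $p>1$, nor to Hölder dependence for any $p>2$. Under quadratic growth with $\gamma/L$ small, the best Hölder exponent is of order $\gamma/(\sqrt mL)$ for every weight satisfying (2). Thus the factor $\sqrt m$, which is not needed in the descent estimates, does govern the sensitivity of the algorithm.

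These are worst-case results. The examples use initial points at which all agents agree, and we have not determined the behavior at typical initial points or the exact constant in the exponent for $p=2$.

## Appendix

Here we show that the examples require irregular second derivatives.

*Proposition 2:* Suppose that Assumption 1 and (2) hold, and that $f$ has a Lipschitz continuous Hessian. Then $S$ is Lipschitz continuous on $X$.

*Proof:* As in Lemma 3, assume that $\operatorname{dom}g$ has nonempty interior. Consider two runs in $X$ with difference $\xi_k=x_k'-x_k$. Let $Q_k:=\nabla^2f(x_k)$, let $M_k$ be $2cI$ plus the block diagonal part of $Q_k$, and write $\|\xi\|_{M_k}^2:=\langle\xi,M_k\xi\rangle$.

By (1), monotonicity of $\partial g$, Taylor's theorem and Lemma 3,

$$\langle M_k\xi_{k+1}-(M_k-Q_k)\xi_k,\xi_{k+1}\rangle\le C(\Delta_k+\|\xi_k\|)\|\xi_k\|\|\xi_{k+1}\|.$$

We have $0\preceq Q_k\preceq2M_k$ and $\|M_{k+1}-M_k\|\le C\Delta_k$. Therefore

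$$\|\xi_{k+1}\|_{M_{k+1}}\le(1+C\Delta_k+C\|\xi_k\|)\|\xi_k\|_{M_k}.$$

For fixed $k$, this gives $\limsup_{x_0'\to x_0}\|\xi_k\|/\|\xi_0\|\le C\exp(C\sum_l\Delta_l)$. By Lemma 4, the right side is bounded uniformly in $x_0\in X$. Since $X$ is convex, integration along segments shows that the maps $T^k$ have a common Lipschitz constant, which passes to $S$. ∎

This Lipschitz constant cannot be bounded in terms of the parameters in Assumption 1. To see this, mollify the function $v$ of Section III-B and subtract its tangent plane at $0$. The resulting $C^\infty$ functions retain the smoothness constant and the bound (9), and their gradients converge uniformly to $\nabla v$. Their Jacobi operators therefore converge uniformly to $T$. By the uniform bounds on $\mathcal L_k$, their limit maps converge to $S$ uniformly on $\Gamma$, so they have no common Lipschitz constant.
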